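# Cheap Classes Are Not Free: A Tail Class Pays for Every Competitor

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-aware long-tailed classification aims to spend learning effort only on the classes that matter. We determine how far this is possible for $L$ linear heads on a fixed backbone, when the data are separable with normalized margin $\gamma=D^{-1/2}$. Two classes *compete* if they may occur in the same region of a given partition of the feature space. We show that the best error guarantee for a class with $n$ expected training instances is of order $\min\{1,\Delta D/n\}$, where $\Delta$ counts the competitors on which the learner also guarantees error at most $1/2$. This holds however cheap or well sampled those competitors are. We then find the optimal high-probability cost-aware risk, up to universal constants, for all class frequencies, class costs and competition graphs. Each class is either abandoned or charged the largest cost among itself and its retained competitors. The result can be $\Omega(L)$ times the rate obtained by charging each class its own cost. The lower bounds hold for every learner, including those that reweight or augment the data. They are worst-case over distributions and partitions, and they assume $\gamma\le1/40$, feature dimension $\Omega(D\log(LDN))$ for $N$ samples and, for the cost-aware risk, failure probability below $1/25$.

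## Introduction

In long-tailed classification, most classes have few training instances. He et al. (2024) observed that often only some of these classes are expensive to misclassify. They proposed to partition the feature space and to concentrate learning on the costly regions. Their Theorem 1 supports this strategy with a region-wise margin bound for linear heads. Its complexity term is proportional to the total number of classes $L$, and it treats a cheap class like an expensive one.

Their strategy suggests that much more should be true. A single linear head with margin $D^{-1/2}$ can be learned to error $O(D/N)$. If class $y$ has frequency $\pi_y$ and cost $c_y$, one would therefore hope for the risk

$$\Psi_0=\sum_y c_y\min\{\pi_y,\ D/N\}. \tag{1}$$

At this rate a tail class is learned once it has about $D$ instances, and classes of negligible cost contribute nothing.

In this paper, we show that (1) is unattainable in general, and we find what replaces it. The obstruction is that the head of a cheap class can hide about $D$ instances of an expensive class among its own instances. A learner that has not seen them must miss them or give up the cheap class. Every competitor can do this independently, so the expensive class pays for all of them.

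Theorem 1 describes, up to constants, all vectors of class-wise errors that a learner can guarantee. Theorem 2 gives the optimal cost-aware risk as the value of a weighted covering problem on the graph of competing classes. One greedy procedure builds the hard instance and also selects the classes that an optimal learner should keep. As a consequence, without a partition, costs are useful in the worst case only for deciding which classes to abandon. With a partition, (1) is recovered when the costs inside each region are within a constant ratio. Small cost variance inside a region is not enough.

## Related Work

### Long-Tailed Classification

Cao et al. (2019) bound the error on each class by its sample size and the complexity of the whole model. Cortes et al. (2025) give margin bounds with class-dependent margins. These are upper bounds. Theorem 1 shows that, in our setting, no class-wise guarantee can involve only the complexity of that class's own head. Chatterji, Haque, and Hashimoto (2022) prove that undersampling is minimax optimal in a binary nonparametric problem. Their conclusion is close to ours in spirit, but the accumulation over many competitors has no binary counterpart.

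### Cost-Sensitive Learning

Kamalaruban and Williamson (2018) prove minimax lower bounds for binary cost-sensitive classification. For many classes, Cortes, Mohri, and Zhong (2025) and Cortes et al. (2026) give cost-sensitive margin upper bounds. Pabbaraju (2026) determines the optimal multiclass sample complexity for unit costs and worst-case class frequencies. We know of no earlier matching bounds for multiclass linear heads that depend on the individual frequencies and costs.

### Origins of the Techniques

Our upper bounds adapt the multiclass perceptron (Crammer and Singer 2003), online-to-batch conversion (Littlestone 1989), voting (Freund and Schapire 1999) and one-versus-one classification. The lower bounds use the unseen-point argument of Ehrenfeucht et al. (1989), singleton configurations of the kind measured by the star number (Hanneke and Yang 2015), and random projection (Arriaga and Vempala 2006). The greedy procedure extends the vertex-cover pricing method of Bar-Yehuda and Even (1981). What is new is the two characterizations and the construction that spends one class's norm budget against another class.

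## Theoretical Framework

### Problem Setup

We use the generative model of He et al. (2024). A label $y\in[L]$ is drawn with probability $\pi_y>0$. Given $y$, the feature vector and the cost are independent, so only the mean cost $c_y>0$ affects the risk. We write

$$\mathrm{err}_y(h)=\Pr[h(x)\ne y\mid y],\qquad R(h)=\sum_y c_y\pi_y\,\mathrm{err}_y(h).$$

The backbone is fixed, and $x$ denotes its output, scaled to lie in the unit ball of $\mathbb R^d$. The data are *separable with margin $\gamma$*: there are heads with $\|w_y^*\|\le1$ such that, almost surely,

$$\langle w^*_y-w^*_{y'},x\rangle\ge\gamma\quad\text{for all }y'\ne y.$$

Put $D=\gamma^{-2}$. This is the zero-margin-loss regime of their Theorem 1, with one set of heads valid in all regions.

The unit ball is partitioned into regions $\mathcal X_1,\dots,\mathcal X_K$. Region $k$ has a list $\mathcal Y_k\subseteq[L]$ of the classes that may occur in it, and every class is on some list. The *competition graph* $G$ joins two distinct classes if they share a list. For $S\subseteq[L]$, let $\deg_S(z)$ be the number of neighbors of $z$ in $S$. Using no partition corresponds to $K=1$, where $G$ is complete.

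Fix $\pi$, $c$, $\gamma$, $d$ and the lists. An *instance* consists of a partition and a distribution that satisfy these conditions. A *learner* receives the fixed parameters, the partition and $N$ i.i.d. labeled examples. It may be randomized and may output any classifier. Let $n_y=N\pi_y$.

The upper bounds need nothing further. The lower bounds assume

$$\gamma\le 1/40,\qquad d\ge32D\log(192L^2DN). \tag{2}$$

### Class-Wise Error Trade-Off

A learner *guarantees* $(\epsilon_1,\dots,\epsilon_L)$ if $\mathbb E\,\mathrm{err}_y(\hat h)\le\epsilon_y$ for every class $y$ and every instance.

**Theorem 1.**

*(a) For every $S\subseteq[L]$, some learner guarantees $\epsilon_z=\min\{1,\,8D\deg_S(z)/n_z\}$ for $z\in S$ and $\epsilon_z=1$ for $z\notin S$.*

*(b) Assume (2). Suppose a learner guarantees $(\epsilon_y)$, and let $S=\{y:\epsilon_y\le1/2\}$. Then every class $z$ satisfies*

$$\epsilon_z\ \ge\ \frac16\min\Big\{1,\ 2^{-13}\,\frac{D\deg_S(z)}{n_z}\Big\}.$$

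**Remark 1.** Under (2), every learner is matched by one of the learners in (a), on all classes simultaneously and up to a universal factor. The bound in (b) does not depend on the sample sizes of the competitors. A competitor with unlimited data, on which we demand only $50\%$ accuracy, still costs class $z$ order $D$ instances.

### Cost-Aware Risk

For an edge $e=\{y,z\}$, let $c_e=\max\{c_y,c_z\}$. Given a set $S$ of retained classes, define the *price* of $y\in S$ as

$$t_y=\max\{c_e:\ e=\{y,z\}\text{ is an edge with }z\in S\}.$$

Let $t_{\max}=\max_{y\in S}t_y$. Empty maxima are zero. Define

$$\Psi(S)=\sum_{y\notin S}c_y\pi_y+\frac DN\sum_{y\in S}t_y+\frac{\log(1/\delta)}N\,t_{\max},\qquad \Psi^*=\min_{S\subseteq[L]}\Psi(S).$$

**Theorem 2.**

*(a) For every $S$ and $\delta\in(0,1)$, Algorithm 1 below satisfies $R(\hat h)\le7\Psi(S)$ with probability at least $1-\delta$ on every instance.*

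*(b) Assume (2) and $0<\delta<1/25$. For every learner there is an instance on which $R(\hat h)\ge2^{-15}\Psi^*$ with probability greater than $\delta$.*

*(c) If $\gamma\le1/40$ and $0<\delta<1/25$, then Algorithm 2 below finds a set $S$ with $\Psi(S)=O(\Psi^*)$, with a universal constant.*

**Remark 2.** When $K=1$,

$$\Psi^*=\min_S\Big\{\sum_{y\notin S}c_y\pi_y+\mathbb I[|S|\ge2]\,\Big(\max_{y\in S}c_y\Big)\frac{|S|D+\log(1/\delta)}N\Big\}. \tag{3}$$

All prices are then equal, and Algorithm 1 is the ordinary voted multiclass perceptron on the retained classes. So discarding some classes and then ignoring the costs is optimal. Reweighting, resampling, margin shifts and Mixup can improve on it by at most a constant factor in the worst case.

**Remark 3.** Suppose that $\log(1/\delta)\le D$ and that the costs on each list differ by a factor of at most $\kappa$. Taking $S=\{y:n_y>D\}$ gives $t_y\le\kappa c_y$, and hence $\Psi^*\le2\kappa\Psi_0$. This is a precise form of feature–cost correlation under which the hoped-for rate (1) holds.

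## Learning by Class Selection

### Price-Weighted Perceptron

A head moves slowly when it has an expensive competitor, even if its own class is cheap.

**Algorithm 1** (input: $S$ and the sample).

1. Set $w_y=0$ for all $y\in S$.
2. For $i=1,\dots,N$:
   - Let $h_i$ predict $\arg\max_{y\in S\cap\mathcal Y_k}\langle w_y,x\rangle$ on $\mathcal X_k$. Ties, and predictions when $S\cap\mathcal Y_k$ is empty, follow a fixed rule.
   - If $y=y_i\in S$ and $y'=h_i(x_i)\ne y$, put $s=\min\{t_y,t_{y'}\}$ and update
   $$w_y\leftarrow w_y+\frac{\gamma s}{2t_y}x_i,\qquad w_{y'}\leftarrow w_{y'}-\frac{\gamma s}{2t_{y'}}x_i.$$
3. Output the plurality vote $\hat h$ of $h_1,\dots,h_N$.

### Greedy Class Selection

When $D\ge N$, $\Psi^*$ is the minimum weight of a vertex cover of $G$ with weights $c_y\pi_y$. We therefore minimize $\Psi$ only approximately.

Let $B=\lfloor D/256\rfloor-2$. For $\gamma\le1/40$ we have $B\ge D/512$. Each class has a *reserve* $r_y$. To *open a block of value $f$* on an edge is to subtract $f$ from the reserves of both endpoints. Each block gets one endpoint as its *owner*. Appendix C turns these blocks into a hard instance.

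**Algorithm 2.**

1. Set $r_y=c_y\pi_y$ and $H=\log(1/\delta)/(4N)$. Give each class $B$ tokens. Sort the edges by decreasing $c_e$.
2. *First pass.* For each edge $e=\{y,z\}$ in order, let $f=\min\{r_y,r_z,c_eH\}$. If $f>0$, open a block of value $f$ and decrease $H$ by $f/c_e$. If the block empties a reserve, an emptied class owns it. Otherwise either endpoint owns it.
3. *Second pass.* For each edge $e=\{y,z\}$ in order, repeat the following while $r_y,r_z>0$ and some endpoint has a token. Open a block of value $\min\{r_y,r_z,c_e/(16N)\}$. If it empties a reserve, an emptied class owns it. Otherwise an endpoint spends a token and owns it.
4. Output $S=\{y:r_y>0\}$.

At most $L(B+1)+1$ blocks are opened.

## Examples

Throughout this section we take $K=1$, assume (2), and let $\delta<1/25$ with $\log(1/\delta)\le D$.

### One Expensive Tail Class

Let $L\ge2$ and $N\ge2L^3D$. Class 1 has cost $1$ and frequency $LD/N$. The other classes have cost $1/L$ and share the remaining mass equally. Then $\Psi_0\le2D/N$.

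Every class has $c_y\pi_y\ge LD/N$, so abandoning any class costs at least $LD/N$. Keeping all classes also costs at least $LD/N$. Therefore

$$\Psi^*\ge LD/N\ge(L/2)\,\Psi_0.$$

Class 1 has $LD$ expected instances. Even so, no learner does better, beyond a constant factor, than one that never predicts it. The variance of the cost is at most $LD/N$ and tends to zero as $N$ grows. Thus a region can have arbitrarily small cost variance and still miss the rate (1) by a factor $\Omega(L)$.

### How Many Classes Can Be Protected

Fix $\epsilon<1/6$ and a set $T$ of classes named in advance. By Theorem 1, guaranteeing error $\epsilon$ on all of $T$ is possible if and only if $n_z\gtrsim(|T|-1)D/\epsilon$ for every $z\in T$. The necessary and sufficient conditions differ only in their universal constants.

The size of the largest such set is thus an $h$-index of the class counts, measured in units of order $D/\epsilon$. For Zipf frequencies $\pi_y\propto y^{-a}$ with fixed $a>1$, and $1\le\epsilon N/D\le L^a$, it is

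$$\Theta\big((\epsilon N/D)^{1/(a+1)}\big).$$

By comparison, order $(\epsilon N/D)^{1/a}$ classes have $\Omega(D/\epsilon)$ instances.

### Balanced Test Error

The usual balanced test error corresponds to $c_y=1/(L\pi_y)$. Order the counts as $n_1\ge\dots\ge n_L$. By (3), the optimal balanced error is of order

$$\min_{1\le k\le L}\Big\{\frac{L-k}L+\mathbb I[k\ge2]\,\frac{kD}{Ln_k}\Big\}.$$

The estimation term is governed by the smallest retained class, and not by the average of $D/n_y$.

## Limitations and Conclusion

For margin-separable data on a fixed backbone, a class pays order $D$ instances for each competitor that the learner retains. Cheap competitors cannot be discounted unless they are abandoned or a partition separates them from the expensive class. The results have three limitations.

1. They are worst-case. The hard distribution depends on the class being attacked, and for $K>1$ we choose the partition subject to the given lists. Benign data can be much easier.
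2. We constrain feature norms and not within-region feature variance. We do not treat label noise, learned backbones or learned partitions.
3. The constants are not optimized, and the lower bounds do not cover margins or dimensions outside (2).

## Appendix A: Proofs of the Upper Bounds

### Proof of Theorem 2(a)

Let $\ell_i=c_{y_i}\mathbb I[y_i\in S,\ h_i(x_i)\ne y_i]$, and consider the potential

$$\Phi=\sum_{y\in S}t_y\|w_y-w_y^*\|^2.$$

Initially $\Phi\le\sum_{y\in S}t_y$.

At an update, $y$ and $y'$ both belong to $S$ and share a list. Hence $s\ge c_y=\ell_i$. Also $\langle w_y-w_{y'},x_i\rangle\le0$. The change in $\Phi$ is

$$\gamma s\,\big\langle (w_y-w_{y'})-(w_y^*-w_{y'}^*),\,x_i\big\rangle+\frac{\gamma^2s^2}4\Big(\frac1{t_y}+\frac1{t_{y'}}\Big)\|x_i\|^2\ \le\ -\frac{\gamma^2s}2.$$

Since $\Phi\ge0$,

$$\sum_i\ell_i\le2D\sum_{y\in S}t_y. \tag{4}$$

Let $q_i$ be the conditional mean of $\ell_i$ given the earlier examples. This is the risk of $h_i$ on the classes in $S$. Whenever the plurality vote errs, at least half of the $h_i$ err. Therefore

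$$R(\hat h)\le\sum_{y\notin S}c_y\pi_y+\frac2N\sum_iq_i. \tag{5}$$

If $t_{\max}=0$, then every $q_i$ is zero and we are done. Otherwise $0\le\ell_i\le t_{\max}$, and convexity gives

$$\mathbb E\big[e^{-\ell_i/t_{\max}}\mid\text{past}\big]\le\exp\big(-(1-e^{-1})\,q_i/t_{\max}\big).$$

So $\exp\big(\sum_i((1-e^{-1})q_i-\ell_i)/t_{\max}\big)$ has mean at most one. By Markov's inequality, with probability at least $1-\delta$,

$$(1-e^{-1})\sum_iq_i\le\sum_i\ell_i+t_{\max}\log(1/\delta).$$

Combine this with (4) and (5), and use $4/(1-e^{-1})<7$. ∎

### Proof of Theorem 1(a)

For each edge $\{y,z\}$ inside $S$, run Algorithm 1 with retained set $\{y,z\}$, unit costs and a single region. By (4), this run makes at most $4D$ mistakes on these two classes. As in (5), its vote $\hat h_{yz}$ satisfies

$$\mathbb E\big[\pi_y\,\mathrm{err}_y(\hat h_{yz})+\pi_z\,\mathrm{err}_z(\hat h_{yz})\big]\le8D/N.$$

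On $\mathcal X_k$, predict the class in $S\cap\mathcal Y_k$ that wins all its pairwise contests within that set. There is at most one such class. If there is none, predict arbitrarily.

An example of class $z\in S$ is misclassified only if $z$ loses one of at most $\deg_S(z)$ contests. A union bound gives $\mathbb E\,\mathrm{err}_z(\hat h)\le8D\deg_S(z)/n_z$. ∎

## Appendix B: The Hard Instances

A *block* $b$ consists of a *background class* $y_b$, an adjacent *hidden class* $z_b$, masses $\nu_b,\mu_b>0$, and an owner in $\{y_b,z_b\}$. It is *heavy* if $\mu_b>1/(16N)$. Let $m$ be the sum of $\mu_b$ over the heavy blocks.

A finite family of blocks is *feasible* if $m\le1/2$, every class owns at most $D/256$ blocks, and every class $u$ satisfies

$$\sum_{b:\,y_b=u}\nu_b+\sum_{b:\,z_b=u}\mu_b\le\pi_u.$$

**Lemma 1.** *Assume (2), and fix a feasible family. There are a random instance and an event $\mathcal E$ of probability $(1-m)^N$ with the following property. For every learner there are random variables $\alpha_b,\beta_b\in[0,1]$ such that, for every class $u$,*

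$$\pi_u\,\mathrm{err}_u(\hat h)\ge\sum_{b:\,z_b=u}\mu_b\alpha_b+\sum_{b:\,y_b=u}\nu_b\beta_b, \tag{6}$$

*and, for every block $b$,*

$$\mathbb E[\alpha_b+\beta_b\mid\mathcal E]\ge2/3. \tag{7}$$

**Proof.**

*Step 1: The distributions.* Let $M=16N+1$. Take orthonormal vectors $e_u$ for $u\in[L]$, and $\xi_{b,i}$ for each block $b$ and $i\in[M]$. Define the points

$$p_u=\tfrac12e_u,\qquad x_{b,i}=\tfrac12\xi_{b,i}+8\gamma e_{y_b}+4\gamma e_{z_b}.$$

For a vector $J=(J_b)$ with entries in $[M]$, define $\mathcal D_J$ as follows.

- The *hidden point* $x_{b,J_b}$ has label $z_b$ and mass $\mu_b$.
- Every other $x_{b,i}$ has label $y_b$ and mass $\nu_b/(16N)$.
- The remaining mass of class $u$ is placed on $p_u$.

The class frequencies are exactly $\pi$. Class $u$ has the deterministic cost $c_u$.

*Step 2: The margin.* Put $s_b=1$ if $z_b$ owns $b$, and $s_b=-1$ if $y_b$ owns $b$. Let

$$w_u=\tfrac12e_u+8\gamma\sum_{b\text{ owned by }u}s_b\,\xi_{b,J_b}.$$

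On the points of block $b$, the scores are:

| Point | Class $y_b$ | Class $z_b$ | Other classes |
|---|---|---|---|
| Not hidden | $4\gamma$ | $2\gamma$ | $0$ |
| Hidden, owner $z_b$ | $4\gamma$ | $6\gamma$ | $0$ |
| Hidden, owner $y_b$ | $0$ | $2\gamma$ | $0$ |

At $p_u$, class $u$ scores $1/4$ and all others score zero. So the margin is at least $2\gamma$ everywhere.

Every point has squared norm at most $1/4+80\gamma^2\le1/2$. Every head has squared norm at most $1/4+64\gamma^2D/256=1/2$.

*Step 3: The dimension.* Let $A$ be a matrix with $d$ rows and independent $\mathcal N(0,1/d)$ entries. For a fixed vector $v$ and $0<\eta<1$, the standard chi-square bound (Wainwright 2019, Chapter 2) states that

$$\Pr\big[\,\big|\|Av\|^2-\|v\|^2\big|>\eta\|v\|^2\,\big]\le2e^{-d\eta^2/8}.$$

There are at most $L+MLD/256\le LDN$ points. Fix $J$, and apply the bound with $\eta=\gamma/2$ to every point $x$, every head $w$, and every vector $w\pm x$. These are at most $4L^2DN$ vectors. Call $J$ *good* for $A$ if none of these deviations occurs. By (2), each $J$ is good with probability at least

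$$1-8L^2DN\,e^{-d/(32D)}\ge23/24.$$

If $J$ is good, the projected points and heads have norm at most one. By polarization, each score changes by at most $\frac\eta2(\|w\|^2+\|x\|^2)\le\gamma/4$. The projected margin is therefore at least $\gamma$.

The map $A$ is almost surely injective on the points. By averaging, we can fix an $A$ that is injective on the points and for which at least a $23/24$ fraction of all $J$ are good. From now on we identify each point with its image.

Assign the points of block $b$ to a region whose list contains $y_b$ and $z_b$. Assign $p_u$ to a region whose list contains $u$. Assign the rest of the ball arbitrarily. This partition does not depend on $J$, and every good $J$ gives an instance.

*Step 4: Indistinguishability.* First let $J$ be uniform over all index vectors. Let $\mathcal E$ be the event that the sample contains no hidden point of a heavy block. Its probability is $(1-m)^N$ for every $J$, so $J$ remains uniform given $\mathcal E$. Define

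$$\alpha_b=\mathbb I[\hat h(x_{b,J_b})\ne z_b],\qquad \beta_b=\frac1{M-1}\sum_{i\ne J_b}\mathbb I[\hat h(x_{b,i})\ne y_b].$$

Then (6) holds.

Fix a block $b$, the other coordinates of $J$, and indices $i\ne j$. Let $P_i$ and $P_j$ be the laws of the sample given $\mathcal E$, when $J_b=i$ and $J_b=j$ respectively. The two underlying distributions agree outside $\{x_{b,i},x_{b,j}\}$. Hence $P_i$ and $P_j$ agree on the event that the sample misses both points.

Given $\mathcal E$, the examples are i.i.d. Each of the two points is either excluded by $\mathcal E$ or has conditional mass at most $1/(16N(1-m))\le1/(8N)$. So the sample misses both with probability at least $3/4$.

A prediction at $x_{b,i}$ cannot equal both $y_b$ and $z_b$. Including the learner's independent randomness, we obtain

$$P_i[\hat h(x_{b,i})\ne z_b]+P_j[\hat h(x_{b,i})\ne y_b]\ge3/4.$$

Average over ordered pairs $(i,j)$ and over the other coordinates of $J$. This gives $\mathbb E[\alpha_b+\beta_b\mid\mathcal E]\ge3/4$.

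Finally, condition on $J$ being good. This leaves $\Pr[\mathcal E]$ unchanged. Since $0\le\alpha_b+\beta_b\le2$, the conditional expectation is at least $3/4-2/24=2/3$. ∎

## Appendix C: Proofs of the Lower Bounds

### Proof of Theorem 1(b)

Let $\Delta=\deg_S(z)$. We may assume $\Delta\ge1$. For each neighbor $y\in S$ of $z$, create $B$ blocks owned by $y$, with background class $y$, hidden class $z$ and masses

$$\nu=\frac{\pi_y}B,\qquad \mu=\min\Big\{\frac1{16N},\ \frac{\pi_z}{B\Delta}\Big\}.$$

This family is feasible. No block is heavy, so $\mathcal E$ is certain.

Apply (6) to such a neighbor $y$. The average of $\mathbb E\beta_b$ over its $B$ blocks is at most $\epsilon_y\le1/2$. By (7), the average of $\mathbb E\alpha_b$ over the same blocks is at least $1/6$. Now (6), applied to $z$, gives

$$\epsilon_z\ge\frac{B\Delta\mu}{6\pi_z}=\frac16\min\Big\{1,\ \frac{B\Delta}{16n_z}\Big\}.$$

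The claim follows from $B\ge D/512$. ∎

### Proof of Theorem 2(b) and (c)

Run Algorithm 2. Let $S$ be its output, and let $F$ be the total value of the blocks it opens.

*Step 1: $\Psi(S)\le8198F$.* We bound the three terms of $\Psi(S)$ in turn.

Every class outside $S$ has lost its whole reserve, and each block draws on two reserves. Hence

$$\sum_{y\notin S}c_y\pi_y\le2F.$$

Let $y\in S$ have $t_y>0$. Choose an edge $e$ inside $S$ that contains $y$ and has $c_e=t_y$. Both reserves on $e$ stay positive throughout. So the second pass left $e$ only when both endpoints had no tokens. Thus $y$ spent its $B$ tokens on edges no later than $e$, and each of those blocks has value at least $t_y/(16N)$. Each block has one owner, so $B\sum_{y\in S}t_y/(16N)\le F$. Therefore

$$\frac DN\sum_{y\in S}t_y\le8192F.$$

If $t_{\max}>0$, choose an edge $e$ inside $S$ with $c_e=t_{\max}$. After the first pass treats $e$, both reserves are still positive, so $H=0$. Every decrease of $H$ up to that time produced value at least $t_{\max}$ per unit. Therefore

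$$\frac{\log(1/\delta)}N\,t_{\max}\le4F.$$

*Step 2: The blocks form a feasible family.* Consider a block of value $f_b$ on $\{y,z\}$, where $c_z\ge c_y$. Make $z$ its hidden class and $y$ its background class, and set

$$\mu_b=f_b/c_z,\qquad \nu_b=f_b/c_y.$$

Reserves never become negative, so the mass constraints hold. Since $\mu_b\le\nu_b$, the total hidden mass is at most $1/2$.

A class owns at most $B$ blocks paid for with tokens and at most one block that empties it. At most one first-pass block empties no reserve, because such a block sets $H=0$. Each class therefore owns at most $B+2\le D/256$ blocks.

No second-pass block is heavy. Hence $m\le\min\{1/2,\ \log(1/\delta)/(4N)\}$, and

$$\Pr[\mathcal E]=(1-m)^N\ge e^{-2mN}\ge\sqrt\delta.$$

*Step 3: The risk.* If $F=0$, then $\Psi(S)=0$ and both claims are trivial. Otherwise let

$$X=\sum_bf_b(\alpha_b+\beta_b).$$

Multiplying (6) by $c_u$ and summing over $u$ gives $R(\hat h)\ge X$. We have $0\le X\le2F$, and (7) gives $\mathbb E[X\mid\mathcal E]\ge2F/3$. It follows that $\Pr[X\ge F/3\mid\mathcal E]\ge1/5$. Since $\delta<1/25$,

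$$\Pr[R(\hat h)\ge F/3]\ge\sqrt\delta/5>\delta. \tag{8}$$

This probability averages over the random instance, so some fixed instance also satisfies (8). By Step 1, $F/3\ge\Psi(S)/24594\ge2^{-15}\Psi^*$. This proves (b).

For (c), note that $F$, $S$ and $\Psi^*$ do not depend on $d$. Choose $d$ satisfying (2), and apply (8) to Algorithm 1 run with a minimizer of $\Psi$. Part (a) then forces $F/3\le7\Psi^*$. Hence $\Psi(S)\le8198\cdot21\,\Psi^*$. ∎

## References

Arriaga, R. I.; and Vempala, S. 2006. An algorithmic theory of learning: Robust concepts and random projection. *Machine Learning*, 63(2).

Bar-Yehuda, R.; and Even, S. 1981. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 2(2).

Cao, K.; Wei, C.; Gaidon, A.; Arechiga, N.; and Ma, T. 2019. Learning imbalanced datasets with label-distribution-aware margin loss. In *NeurIPS*.

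Chatterji, N. S.; Haque, S.; and Hashimoto, T. 2022. Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv preprint.

Cortes, C.; Mao, A.; Mohri, M.; and Zhong, Y. 2025. Balancing the scales: A theoretical and algorithmic framework for learning from imbalanced data. arXiv:2502.10381.

Cortes, C.; Mao, A.; Mohri, M.; and Zhong, Y. 2026. Optimized deferral for imbalanced settings. arXiv:2604.27723.

Cortes, C.; Mohri, M.; and Zhong, Y. 2025. Improved balanced classification with theoretically grounded loss functions. arXiv:2512.23947.

Crammer, K.; and Singer, Y. 2003. Ultraconservative online algorithms for multiclass problems. *Journal of Machine Learning Research*, 3.

Ehrenfeucht, A.; Haussler, D.; Kearns, M.; and Valiant, L. 1989. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3).

Freund, Y.; and Schapire, R. E. 1999. Large margin classification using the perceptron algorithm. *Machine Learning*, 37(3).

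Hanneke, S.; and Yang, L. 2015. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16.

He, Y.-C.; Ding, Y.-X.; Ye, H.-J.; and Zhou, Z.-H. 2024. Learning only when it matters: Cost-aware long-tailed classification. In *AAAI*.

Kamalaruban, P.; and Williamson, R. C. 2018. Minimax lower bounds for cost sensitive classification. arXiv:1805.07723.

Littlestone, N. 1989. From on-line to batch learning. In *COLT*.

Pabbaraju, C. 2026. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.

Wainwright, M. J. 2019. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.
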